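\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tb}{\bar\tau}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{AuditSFL: Minimax-Optimal Asynchronous Split Federated Learning for Every Time-Varying Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In asynchronous Split Federated Learning (SFL), clients contribute unequal numbers of mini-batches, and these numbers change from round to round.
The recent convergence bound for CoASFL therefore contains a bias that does not decay.
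Methods that are optimal for worst-case data remove this bias by weighting all clients equally, which lets the slow clients determine the noise.
We find the minimax mean-square gradient of the nonconvex problem, up to absolute constants, for every schedule and every heterogeneity bound given by a seminorm.
It is determined by the number of disjoint time windows in which some weight vector has both small bias and small variance.
Our lower bound covers all randomized stochastic-gradient algorithms and loses no logarithmic factor.
We then propose AuditSFL, which attains this error once the horizon exceeds an explicit threshold, without knowing the heterogeneity or the future schedule.
Under label skew with moving stragglers, it improves by an unbounded factor on the guarantees of CoASFL, Malenia SGD and Ringleader ASGD, and on the guarantee of the best fixed unbiased weights in hindsight.
\end{abstract}

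\begin{IEEEkeywords}
Split Federated Learning, Asynchronous Training, Nonconvex Optimization, Minimax Rates.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{E}{dge} devices often hold useful data but cannot train a large model alone.
Split Federated Learning (SFL) leaves a small bottom model on each device and moves the remaining top model to a parameter server (PS)~\cite{splitfed}.
Since devices differ in speed, recent systems let the PS process activations as they arrive~\cite{gas,coasfl}.
Fast clients then contribute more gradients than slow ones, and the set of fast clients changes during training.

Cheng \textit{et al.}~\cite{coasfl} analyze this setting for their framework CoASFL.
Their Theorem~1 allows an arbitrary schedule.
After $H$ rounds and with a tuned learning rate, it bounds the mean-square gradient by a term of order $H^{-1/2}$ plus the squared bias of the client weights.
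The bias need not vanish, and the first term does not reflect the number of mini-batches processed.

The strongest general guarantees known to us come from asynchronous SGD.
Malenia SGD~\cite{malenia} and Ringleader ASGD~\cite{ringleader} give every client the same total weight.
They have no bias and are optimal for worst-case data, but their noise is governed by the slow clients.
Rennala SGD~\cite{malenia} gives every mini-batch the same weight and can be much faster, but its nonconvex guarantee needs identical client losses.
Tyurin~\cite{dynamics} extended these two extremes to time-varying speeds, and later asked which assumptions close the gap between them~\cite{gap}.

We determine the optimal error throughout this gap for nonconvex losses.
A slow client can be dispensed with whenever the clients that are currently fast can reproduce its contribution to the gradient.
The weights that do so may be negative, and they change with the schedule, so it is not enough to learn one weight vector.
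Our method, AuditSFL, learns the whole set of weights with small bias.
It trusts every weight vector until a randomly placed audit refutes it.
Our contributions are as follows:
\begin{itemize}
\item We define a capacity for each schedule and heterogeneity bound, and prove that it determines the minimax error up to absolute constants (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}).
\item We prove that AuditSFL attains this error for large $H$, under assumptions implied by those of~\cite{coasfl} (Theorem~\ref{thm:upper}). Not knowing the heterogeneity costs an additive number of windows that is polylogarithmic in $H$.
\item We derive an explicit bound that competes with every sequence of round-dependent weights (Corollary~\ref{cor:oracle}), and show an unbounded gain over fixed weights.
\end{itemize}

Section~\ref{sec:prelim} introduces the model and the capacity, and Section~\ref{sec:design} describes AuditSFL.
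Section~\ref{sec:conv} contains the proofs.
Section~\ref{sec:eval} compares the guarantees, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:concl} concludes.

\section{Background and Motivation}\label{sec:prelim}

\subsection{Asynchronous Split Federated Learning}
There are $N\ge2$ clients with losses $F_i(w)$, where $w=[w_b,w_p]$ joins the bottom and top models.
The objective is $F=\frac1N\sum_iF_i$.
We write $L$ for its smoothness constant, $\Delta$ for a bound on its initial gap, $\sigma^2$ for a bound on the gradient variance, and $G$ for a bound on the client gradients.

A round proceeds as in~\cite{coasfl}.
All clients start from a common bottom model.
The PS repeatedly merges some pending activations, updates the top model with their mean gradient, and returns the split-layer gradients, with which the clients update their bottom models.
Both sides use the learning rate $\eta$.
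Each processed mini-batch thus yields one stochastic gradient of some $F_i$.

Client $i$ completes $\tau_i^h\ge1$ mini-batches in round $h$.
We let $\tb$ be an integer with $\sum_i\tau_i^h\le N\tb$ for all $h\le H$.
The schedule is otherwise arbitrary.

\subsection{Characterization of Statistical Heterogeneity}
Let $u=(1/N,\dots,1/N)$ and $\cZ=\{v\in\mathbb R^N:\sum_iv_i=0\}$.
Define the linear map $D(w)$ by $D(w)a=\sum_ia_i\nabla F_i(w)$.
Weights $a=u+v$ with $v\in\cZ$ have bias $D(w)v$.
A \emph{heterogeneity bound} is a seminorm $B$ on $\cZ$ such that
\begin{equation}\label{eq:B}
\|D(w)v\|\le B(v)\quad\text{for all $w$ and all $v\in\cZ$}.
\end{equation}
Every problem with bounded gradients has a smallest such bound, $\sup_w\|D(w)v\|$, so Eq.~\eqref{eq:B} is not a further assumption.

Identical losses give $B=0$, and arbitrary losses give $B(v)=G\|v\|_1$.
Label skew lies in between.
Let $V_i$ be the label distribution of client $i$.
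Suppose that $\nabla F_i$ is everywhere within $\varsigma$ of the $V_i$-mixture of some class gradients, each of norm at most $G_{\rm cls}$.
Then we may take
\begin{equation}\label{eq:skew}
B(v)=G_{\rm cls}\Big\|\sum_iv_iV_i\Big\|_1+\varsigma\|v\|_1 .
\end{equation}
This division into a label term and a conditional term follows~\cite{coasfl}.

\subsection{Characterization of the Schedule}
A \emph{window} $I$ is a nonempty set of consecutive rounds. Put
\[
n_i(I)=\sum_{h\in I}\tau_i^h,\qquad
\|a\|_I^2=\sum_i\frac{a_i^2}{n_i(I)} .
\]
If the clients' mean gradients over $I$ are combined with weights $a$, the sampling variance is at most $\sigma^2\|a\|_I^2$.

\begin{definition}
A window $I$ is \emph{$(B,\epsilon)$-resolving} if some $v\in\cZ$, called a \emph{witness}, satisfies
\[
B(v)\le\epsilon\quad\text{and}\quad\sigma\|u+v\|_I\le\epsilon .
\]
The \emph{capacity} $\cC_B(\epsilon)$ is the largest number of disjoint $(B,\epsilon)$-resolving windows in $\{1,\dots,H\}$.
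The \emph{critical accuracy} is
\begin{equation}\label{eq:star}
\epsilon_B=\inf\{\epsilon>0:\ \cC_B(\epsilon)\ge2L\Delta/\epsilon^2\}.
\end{equation}
\end{definition}
The capacity is nondecreasing in $\epsilon$, so the inequality in Eq.~\eqref{eq:star} holds for every $\epsilon>\epsilon_B$.

\subsection{Discussion}
One resolving window supports one accurate gradient step, and order $L\Delta/\epsilon^2$ such steps reach accuracy $\epsilon$.
Malenia SGD waits for windows with the witness $v=0$, while Rennala SGD corresponds to $B=0$.
Two questions remain.
The first is whether some algorithm can do better by using windows that are not resolving.
The second is how to recognize a resolving window when $B$ is unknown, since checking a witness takes the slow clients longer than the window itself.

\section{System Design}\label{sec:design}

\subsection{Overview}
AuditSFL keeps the asynchronous round of Section~\ref{sec:prelim} and changes what happens between rounds.
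Both model parts start each round at a point called the \emph{anchor}.
The anchor moves once per \emph{stage}, which consists of several rounds.

A \emph{run} with target accuracy $\lambda$ starts from $w^0$ and has $A$ \emph{epochs}.
Each epoch consists of $S$ stages followed by one audit.
The run returns the starting anchor of a uniformly random stage.
AuditSFL performs $J$ runs with halving targets.
After round $H$ it outputs the result $\hat w$ of the last completed run, or $w^0$ if there is none.

\subsection{Control Module}

\subsubsection{\textbf{Parameter Configuration}}
The inputs are $L,\Delta,\sigma,G,\tb,H$ and an integer $\Lambda\in[1,N]$, which trades tolerated bias against the number of audits. Set
\begin{equation}\label{eq:param}
\begin{aligned}
\lambda_{\min}&=\sigma/\sqrt{N\tb H},\qquad
J=\lceil\log_2(G/\lambda_{\min})\rceil,\\
q&=2N\,3^{N/\Lambda}\ln\big(2\Lambda\sqrt{\tb}\,G/\lambda_{\min}\big),\\
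A&=\lceil\tb^2q\rceil,\qquad
\delta=\lambda_{\min}^2/(\tb G^2),\\
\ell&=\lceil8\ln(NJA/\delta)\rceil .
\end{aligned}
\end{equation}
Run $r$ has the target $\lambda_r=2^{J-r}\lambda_{\min}$.
A run with target $\lambda$ uses
\[
K=\Big\lceil\frac{\sigma^2}{N\tb\lambda^2}\Big\rceil,\quad
S=\Big\lceil\frac{L\Delta}{3A\lambda^2}\Big\rceil,\quad
\lambda'=\frac{\lambda}{2\Lambda\sqrt{\tb}} .
\]
It maintains a convex \emph{trusted set} $\cV$, which starts as
\[
\cV_0=\{v\in\cZ:\|v\|_1\le2\sqrt{\tb}\}.
\]

\subsubsection{\textbf{Window and Weight Selection}}
A stage first collects rounds until the window $I$ that they form satisfies
\begin{equation}\label{eq:stop}
\min_{v\in\cV}\ \sigma\|u+v\|_I\le\lambda .
\end{equation}
Let $v$ be the minimizer, which solves a convex program in $N$ variables.
The stage then collects a second window $I'$ of $K$ rounds.

\subsubsection{\textbf{Audit}}
At the end of an epoch, the PS picks one of its stages uniformly at random and returns temporarily to the anchor $w$ of that stage.
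There it collects $\ell$ windows of $576\Lambda^2N\tb^2K$ rounds each, which gives $\ell$ mean gradients per client.
For client $i$ it selects a mean that is within $2\lambda'/3$ of more than half of these $\ell$ means, or the first mean if none qualifies.
This vector is column $i$ of an estimate $\widehat D$ of $D(w)$.
The PS updates
\begin{equation}\label{eq:cut}
\cV\leftarrow\{v\in\cV:\ \|\widehat Dv\|\le2\lambda/\Lambda\},
\end{equation}
and training resumes where the epoch ended.
Only the $N\times N$ matrix $\widehat D^\top\widehat D$ has to be kept.

\subsection{Training Module}

\subsubsection{\textbf{Gradient Collection}}
The PS accumulates top model gradients separately for each client.
At the end of a round, each client uploads the sum of its bottom model gradients, a message of the size of its bottom model.
Let $g_i^I$ be the mean of the $n_i(I)$ stochastic gradients of client $i$ in $I$, and let $g^I(a)=\sum_ia_ig_i^I$.

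The rate $\eta=0$, which freezes the models within a round, is always allowed.
If every $\nabla F_i$ is $L_c$-Lipschitz, we also allow any
\begin{equation}\label{eq:eta}
0<\eta\le\lambda'/(24L_cN\tb G).
\end{equation}

\subsubsection{\textbf{Anchor Update}}
A stage ends with $w\leftarrow w-d/L$, where
\begin{equation}\label{eq:dir}
d=\begin{cases}
g^I(u+v)&\text{if }\|g^I(v)\|\le8\tb\lambda,\\
g^{I'}(u)&\text{otherwise.}
\end{cases}
\end{equation}
The second case limits the harm done by wrongly trusted weights.

\section{Convergence Analysis}\label{sec:conv}

We measure convergence by $\E\|\nabla F(\hat w)\|^2$ and make three assumptions.

\begin{assumption}\label{as:1}
\textit{(Smoothness).}
Each $F_i$ is differentiable, $\nabla F$ is $L$-Lipschitz, and $F(w^0)-\inf F\le\Delta$.
\end{assumption}

\begin{assumption}\label{as:2}
\textit{(Unbiased Sampling).}
Mini-batches are drawn independently, and $\E\widetilde\nabla F_i(w)=\nabla F_i(w)$.
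The schedule is independent of the mini-batches and of the algorithm's random choices, so we treat it as fixed.
\end{assumption}

\begin{assumption}\label{as:3}
\textit{(Bounded Moments).}
For all $i$ and $w$, $\E\|\widetilde\nabla F_i(w)-\nabla F_i(w)\|^2\le\sigma^2$ and $\|\nabla F_i(w)\|\le G$, where $0<\sigma\le G$.
\end{assumption}

The hypotheses of~\cite[Theorem~1]{coasfl} imply these with $\sigma^2=G^2=\sigma_b^2+\sigma_p^2$, where $\sigma_b^2$ and $\sigma_p^2$ bound the second moments in the two model parts.
They also give $L_c=\sqrt2L$.

\subsection{Upper Bound}
For the analysis we extend the schedule by $\tau_i^h=1$ for $h>H$.
Since $0\in\cV$ always holds, all $J$ runs then terminate.

\begin{lemma}\label{lem:noise}
Let all rounds of a window $I$ start at $w$, and let $w$, $I$ and $a\in\mathbb R^N$ be determined by the schedule and the history before $I$.
Conditionally on that history,
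\[
\big(\E\|g^I(a)-D(w)a\|^2\big)^{1/2}\le\sigma\|a\|_I+\lambda'\|a\|_1/12 .
\]
\end{lemma}

\begin{IEEEproof}
Ordered by processing time, the sampling errors are martingale differences.
Those of client $i$ have coefficient $a_i/n_i(I)$, so their weighted sum has second moment at most $\sigma^2\|a\|_I^2$.
This proves the claim for $\eta=0$.

For $\eta>0$, each model part takes at most $N\tb$ steps in a round, each of root-mean-square length at most $\sqrt2\eta G$.
Every gradient is therefore evaluated within root-mean-square distance $2\eta N\tb G$ of $w$.
By Eq.~\eqref{eq:eta}, this changes the true client gradient by at most $\lambda'/12$ in root mean square.
Minkowski's inequality completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:window}
If $v\in\cZ$ and $\sigma\|u+v\|_I\le\epsilon$, then $|I|\ge\sigma^2/(N\tb\epsilon^2)$.
Every resolving window has a witness in $\cV_0$.
\end{lemma}

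\begin{IEEEproof}
For $a=u+v$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
1\le\|a\|_1^2\le\|a\|_I^2\sum_in_i(I)\le N\tb|I|\epsilon^2/\sigma^2,
\end{equation}
which is the first claim.
If $|I|\ge\sigma^2/(N\epsilon^2)$, then $0$ is a witness, because $\|u\|_I^2\le1/(N|I|)$.
Otherwise Eq.~\eqref{eq:cs} gives $\|a\|_1\le\sqrt{\tb}$ for every witness, and so $\|v\|_1\le2\sqrt{\tb}$.
\end{IEEEproof}

A stage with anchor $w$ and selected vector $v$ is \emph{bad} if $\|D(w)v\|>5\lambda$.
Let $\mathcal E$ be the event that, in every audit of every run, each column of $\widehat D$ is within $\lambda'$ of the corresponding column of $D(w)$.

\begin{lemma}\label{lem:audit}
We have $\Pr(\mathcal E)\ge1-\delta$. On $\mathcal E$, every run satisfies:
\begin{enumerate}
\item each $v\in\cV_0$ with $B(v)\le\lambda/\Lambda$ remains trusted, for any heterogeneity bound $B$;
\item at most $q$ of the audited stages are bad.
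\end{enumerate}
\end{lemma}

\begin{IEEEproof}
An audit window has at least $144\sigma^2/\lambda'^2$ rounds.
By Lemma~\ref{lem:noise}, a client's mean over it has root-mean-square error at most $\lambda'/6$.
It is thus within $\lambda'/3$ of $\nabla F_i(w)$ with probability at least $3/4$.
The $\ell$ means are independent given the history before the audit.
By Hoeffding's inequality, more than half of them are this close, except with probability $e^{-\ell/8}$.
In that case some mean qualifies, and every qualifying mean is within $2\lambda'/3$ of a close one.
A union bound over $NJA$ columns gives $\Pr(\mathcal E)\ge1-\delta$.

On $\mathcal E$, every $v\in\cV_0$ satisfies
\begin{equation}\label{eq:acc}
\|(\widehat D-D(w))v\|\le\lambda'\|v\|_1\le\lambda/\Lambda .
\end{equation}
Together with Eqs.~\eqref{eq:B} and~\eqref{eq:cut}, this proves the first statement.
Applying that statement to $B(v)=G\|v\|_1$ shows that $\cV$ always contains $(\lambda'/G)\cV_0$.

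Now suppose that a bad stage with vector $v$ is audited.
Let $\cV$ and $\cV'$ be the trusted sets before and after the audit.
Then $v\in\cV$, and $\|\widehat Dv\|>4\lambda$ by Eq.~\eqref{eq:acc}.
Put $\theta=2/(2\Lambda+1)$.
For every $x\in\cV'$,
\[
\|\widehat D(\theta v+(1-\theta)x)\|>4\lambda\theta-(1-\theta)\frac{2\lambda}\Lambda=\frac{2\lambda}\Lambda .
\]
Hence $\theta v+(1-\theta)\cV'$ is disjoint from $\cV'$, and it lies in $\cV$ by convexity.
Convexity of $\ln\frac{1+t}{1-t}$ on $[0,1/2]$, used at $t=1/(2\Lambda)$, gives $1-\theta\ge3^{-1/\Lambda}$.
The volumes in $\cZ$ therefore satisfy
\[
\operatorname{vol}\cV\ge(1+3^{-N/\Lambda})\operatorname{vol}\cV'.
\]
During a run the volume falls by a factor of at most $(G/\lambda')^N$.
Since $\ln(1+t)\ge t/2$ on $[0,1]$, the number of such audits is at most $2N3^{N/\Lambda}\ln(G/\lambda')\le q$.
\end{IEEEproof}

\begin{lemma}\label{lem:run}
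The result $\hat w_r$ of run $r$ satisfies $\E\|\nabla F(\hat w_r)\|^2\le226\lambda_r^2$.
\end{lemma}

\begin{IEEEproof}
Write $\lambda=\lambda_r$ and condition on the history before a stage.
This fixes $w$, $v$, $I$ and $I'$.
Both windows have at least $K$ rounds by Lemma~\ref{lem:window}, and $\|u+v\|_1\le3\sqrt{\tb}$.
By Lemma~\ref{lem:noise}, $g^I(u+v)$ estimates $\nabla F(w)+D(w)v$ with root-mean-square error at most $\frac98\lambda$.
Likewise, $g^I(u)$ and $g^{I'}(u)$ estimate $\nabla F(w)$ with root-mean-square error at most $\frac98\sqrt{\tb}\lambda$.

In the first case of Eq.~\eqref{eq:dir}, $d$ is within $8\tb\lambda$ of $g^I(u)$.
Every stage thus has
\[
\E\|d-\nabla F(w)\|^2\le\big(\tfrac{73}8\tb\lambda\big)^2+\tfrac{81}{64}\tb\lambda^2\le90\tb^2\lambda^2 .
\]
If the stage is not bad, then $\E\|g^I(u+v)-\nabla F(w)\|^2\le(\frac{49}8\lambda)^2$, and so $\E\|g^I(v)\|^2\le(\frac{58}8)^2\tb\lambda^2$.
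The second case of Eq.~\eqref{eq:dir} then has probability at most $1/\tb$, and it is independent of $g^{I'}(u)$.
Such a stage has
\[
\E\|d-\nabla F(w)\|^2\le\big(\tfrac{49}8\lambda\big)^2+\tfrac{81}{64}\lambda^2\le40\lambda^2 .
\]

The audited stage is drawn uniformly after its epoch is complete.
The expected fraction of bad stages therefore equals the expected fraction of audits that hit a bad stage.
By Lemma~\ref{lem:audit}, this is at most $q/A+\delta\le2/\tb^2$.

Finally, smoothness gives
\begin{equation}\label{eq:descent}
\begin{aligned}
\|\nabla F(w)\|^2\le{}&2L\big[F(w)-F(w-d/L)\big]\\
&+\|d-\nabla F(w)\|^2 .
\end{aligned}
\end{equation}
Averaging over the $AS$ stages yields
\[
\E\|\nabla F(\hat w_r)\|^2\le\frac{2L\Delta}{AS}+40\lambda^2+180\lambda^2\le226\lambda^2 .
\]
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, and put
\begin{equation}\label{eq:T0}
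\begin{aligned}
T_0&=JA\,(2+576\Lambda^2N\tb^2\ell)\\
&=O\big(3^{N/\Lambda}\Lambda N^3\tb^4\ln^3(N\tb HG/\sigma)\big).
\end{aligned}
\end{equation}
For every schedule, every heterogeneity bound $B$ and every $\epsilon>0$ with
$\cC_{\Lambda B}(\epsilon)\ge L\Delta/\epsilon^2+T_0$,
the output of AuditSFL after $H$ rounds satisfies
\[
\E\|\nabla F(\hat w)\|^2\le1210\,\epsilon^2 .
\]
The algorithm is given neither $B$, nor $\epsilon$, nor the future schedule.
\end{theorem}

\begin{IEEEproof}
A resolving window exists, so $\epsilon\ge\lambda_{\min}$ by Lemma~\ref{lem:window}.
If $\epsilon>\lambda_1$, the claim follows from $\|\nabla F\|\le G\le2\lambda_1$.
Otherwise choose $r^*$ with $\epsilon\le\lambda_{r^*}<2\epsilon$.

Divide the runs $1,\dots,r^*$ into \emph{tasks}.
A task is either the first window of a stage, or a block of $K$ rounds in a second window or an audit.
The number of tasks is at most
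\[
\sum_{r\le r^*}\Big(\frac{2L\Delta}{3\lambda_r^2}+\frac{T_0}J\Big)\le\frac{L\Delta}{\epsilon^2}+T_0 .
\]
Let $W_1,W_2,\dots$ be $\cC_{\Lambda B}(\epsilon)$ disjoint $(\Lambda B,\epsilon)$-resolving windows, in time order.
We claim that, on $\mathcal E$, task $t$ ends no later than $W_t$.
By induction, it starts no later than $W_t$.
If it is a block of $K$ rounds, the claim holds because $|W_t|\ge K$ by Lemma~\ref{lem:window}.
Otherwise, $W_t$ has a witness in $\cV_0$, and this witness is trusted by Lemma~\ref{lem:audit}.
It satisfies Eq.~\eqref{eq:stop} as soon as the current window contains $W_t$.
This proves the claim.

On $\mathcal E$, run $r^*$ is thus complete by round $H$, so $\hat w=\hat w_r$ for some $r\ge r^*$.
By Lemma~\ref{lem:run},
\[
\E\|\nabla F(\hat w)\|^2\le\sum_{r\ge r^*}226\lambda_r^2+\delta G^2\le1210\,\epsilon^2 .
\]
\end{IEEEproof}

\subsection{Lower Bound}
A window that is not resolving gives a way to hide one descent direction from the clients that are fast in it.

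\begin{lemma}\label{lem:dual}
If $I$ is not $(B,\epsilon)$-resolving, there is $z\in\mathbb R^N$ with $\langle z,u\rangle=1$ such that, for all $v\in\cZ$,
\[
\sum_in_i(I)z_i^2\le\frac{\sigma^2}{\epsilon^2},\qquad
|\langle z,v\rangle|\le\frac{B(v)}\epsilon .
\]
\end{lemma}

\begin{IEEEproof}
The convex function $B(v)+\sigma\|u+v\|_I$ attains its minimum $\mu>\epsilon$ on $\cZ$ at some $v^*$.
Let $y$ be the gradient of $\sigma\|\cdot\|_I$ at $a^*=u+v^*\ne0$.
Then $\sum_in_i(I)y_i^2=\sigma^2$ and $\langle y,a^*\rangle=\sigma\|a^*\|_I$.
By optimality, the restriction of $-y$ to $\cZ$ is a subgradient of $B$ at $v^*$.
As $B$ is a seminorm, this means that $|\langle y,v\rangle|\le B(v)$ on $\cZ$ and $-\langle y,v^*\rangle=B(v^*)$.
Hence $\langle y,u\rangle=\mu$, and $z=y/\mu$ has the stated properties.
\end{IEEEproof}

We use a chain of gated layers, with one layer per window.
A layer is hard only during its own window, so an algorithm that passed one layer early could escape all later ones.
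To prevent this, each layer hides $k$ signs, and its gate opens only when a constant fraction of them is known.

Let $x\in\mathbb R^{P\times k}$ and $s\in\{\pm1\}^{P\times k}$.
Norms and gradients in $x$ refer to the inner product $\frac1k\sum_{j,l}x_{jl}x'_{jl}$, which is the standard one after rescaling.
Let $\chi(t)$ equal $0$ for $t\le\frac14$, $\sin^2(2\pi(t-\frac14))$ on $[\frac14,\frac12]$, and $1$ for $t\ge\frac12$.
Then $0\le\chi'\le2\pi$, $(\chi')^2\le16\pi^2\chi$, and $\chi'$ is $8\pi^2$-Lipschitz.
Let $\phi$ be even, with $\phi(0)=0$ and $\phi'(t)=\min\{1,(t-1)_+\}$ for $t\ge0$.
With $m_0=1$ and $c\in\mathbb R^P$, define
\begin{equation}\label{eq:hard}
\begin{aligned}
m_j&=\frac1k\sum_{l=1}^ks_{jl}\tanh x_{jl}\qquad(1\le j\le P),\\
\chi_j&=\chi(m_j),\qquad \Pi_j=\prod_{j<j'\le P}(1-\chi_{j'}),\\
f&=\frac1k\sum_{j,l}\phi(x_{jl})-\sum_{j=1}^P\chi_{j-1}(1+m_j),\\
U_c&=\sum_{j=1}^Pc_j\,\chi_{j-1}\Pi_{j-1}\,m_j .
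\end{aligned}
\end{equation}

\begin{lemma}\label{lem:hard}
For all $P$, $k$ and $s$:
\begin{enumerate}
\item $\nabla f$ is $200$-Lipschitz, $\|\nabla f\|\le15\sqrt P$, and $f(0)-\inf f\le2P$;
\item $\|\nabla f(x)\|\ge1/7$ whenever $m_P(x)<1/2$;
\item $\|\nabla U_c\|\le27\|c\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The map $x\mapsto(m_1,\dots,m_P)\in[-1,1]^P$ has Jacobian norm at most $1$, and the Hessian of $\sum_jc_jm_j$ has norm at most $\|c\|_\infty$.

1) As a function of $m$, the second sum in $f$ has partial derivatives of size at most $1+4\pi<14$.
Its Hessian exists almost everywhere and is tridiagonal, with absolute row sums at most $16\pi^2+4\pi<171$.
The first sum has a $1$-Lipschitz gradient of norm at most $\sqrt P$.
So $\nabla f$ has Lipschitz constant at most $171+14+1$ and norm at most $15\sqrt P$.
Also, $f(0)\le0$ and $f\ge-2P$.

2) Let $j$ be the first index with $m_j<1/2$, so that $\chi_{j-1}=1$.
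Put $y_l=s_{jl}x_{jl}$.
Since $\chi'\ge0$ and all $m_{j'}\ge-1$,
\[
-s_{jl}(\nabla f)_{jl}\ge\sech^2y_l-\phi'(y_l).
\]
The right side is at least $0.4$ whenever $y_l\le1$, because $\sech^21>0.4$ and $\sech^2$ is $1$-Lipschitz.
Let $\alpha$ be the fraction of such indices $l$.
From $1/2>m_j\ge(1-\alpha)\tanh1-\alpha$ we get $\alpha>1/7$.
Hence $\|\nabla f\|^2\ge0.16/7>1/49$.

3) Assume $\|c\|_\infty\le1$, and view $U_c$ as a polynomial in the variables $m_j$ and $\chi_j$.
Since $\chi_0=1$, telescoping gives, for each $t\le P$,
\begin{equation}\label{eq:tele}
\sum_{j=0}^t\chi_j\prod_{j<j'\le t}(1-\chi_{j'})=1 .
\end{equation}
By the case $t=P$, the derivatives in the variables $m_j$ form a vector of norm at most $1$.
The derivative in $\chi_t$ has size at most $2\Pi_t$.
Indeed, the term $j=t+1$ contributes at most $\Pi_t$, and the terms $j\le t$ together contribute at most $\Pi_t$ by Eq.~\eqref{eq:tele} at $t-1$.
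Moreover,
\[
\sum_t4\Pi_t^2\chi'(m_t)^2\le64\pi^2\sum_t\chi_t\Pi_t\le64\pi^2 .
\]
The chain rule gives $\|\nabla U_c\|\le1+8\pi<27$.
\end{IEEEproof}

In the next theorem, an \emph{algorithm} obtains $\tau_i^h$ stochastic gradients of $F_i$ in round $h$ and has no other access to the losses.
It may be randomized, may know $B$ and the whole schedule, and may choose each query point using all earlier answers of all clients.

\begin{theorem}\label{thm:lower}
Fix a schedule, a seminorm $B$ on $\cZ$, and $G\ge2\sigma+\sqrt{L\Delta}$.
Suppose that
\[
\epsilon^2<\min\Big\{L\Delta,\frac{\sigma^2}{N\tb}\Big\},\qquad
\cC_B(\epsilon)\le\frac{2L\Delta}{\epsilon^2}.
\]
For every algorithm there is a problem satisfying Assumptions~\ref{as:1}--\ref{as:3} and Eq.~\eqref{eq:B} on which its output after $H$ rounds has
$\E\|\nabla F(\hat w)\|^2\ge10^{-5}\epsilon^2$.
\end{theorem}

\begin{IEEEproof}
\textit{Windows.}
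By Lemma~\ref{lem:window}, no single round is resolving.
Starting at round $1$, grow a window until it first becomes resolving, split off its last round as a separate window, and repeat.
This partitions the $H$ rounds into windows $I_1,\dots,I_P$, none of them resolving, with
$P\le2\cC_B(\epsilon)+1\le5L\Delta/\epsilon^2$.
Let $z^j$ be the vector of Lemma~\ref{lem:dual} for $I_j$.
Since $n_i(I_j)\ge1$, we have $|z_i^j|\le\sigma/\epsilon$.

\textit{Losses.}
Let $w^0=0$, $\epsilon_0=\epsilon/45$ and $c^i=(z_i^j-1)_{j\le P}$. Define
\[
f_i=f-U_{c^i},\qquad
F_i(w)=\frac{200\epsilon_0^2}Lf_i\Big(\frac{Lw}{200\epsilon_0}\Big).
\]
We identify $w$ with $x=Lw/(200\epsilon_0)$, so that $\nabla F_i=\epsilon_0\nabla f_i$.
The $f_i$ average to $f$, because $\langle z^j,u\rangle=1$.
By Lemma~\ref{lem:hard}, $\nabla F$ is $L$-Lipschitz, the initial gap is at most $400P\epsilon_0^2/L\le\Delta$, and
\[
\|\nabla F_i\|\le15\epsilon_0\sqrt P+54\epsilon_0\sigma/\epsilon\le G .
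\]
For $v\in\cZ$ we have $\sum_iv_if_i=-U_c$ with $c_j=\langle z^j,v\rangle$.
Hence $\|D(w)v\|\le27\epsilon_0B(v)/\epsilon\le B(v)$.

\textit{Stochastic gradients.}
Let $k\ge40$, and put
\[
\psi_{jl}=\frac1k\chi_{j-1}s_{jl}\tanh x_{jl},\qquad
p_i^j=\frac{2\epsilon_0^2(z_i^j)^2}{\sigma^2}<1 .
\]
At a query point, let $\iota=1+\max\{j\ge0:m_j>1/4\}$.
If $\iota>P$ or $z_i^\iota=0$, client $i$ returns its exact gradient.
Otherwise it returns
\begin{equation}\label{eq:oracle}
\epsilon_0\Big[\nabla f_i-z_i^\iota\sum_{l=1}^k\Big(\frac{\mathbf 1\{\xi_l<p_i^\iota\}}{p_i^\iota}-1\Big)\nabla\psi_{\iota l}\Big],
\end{equation}
where the mini-batch consists of independent uniform variables $\xi_1,\dots,\xi_k\in[0,1]$.
This estimator is unbiased.
Since $\|\nabla\psi_{jl}\|^2\le1/k+4\pi^2/k^2\le2/k$, its variance is at most $2\epsilon_0^2(z_i^\iota)^2/p_i^\iota=\sigma^2$.

\textit{Information in a window.}
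Draw the signs $s$ uniformly, and draw in advance the mini-batches of each client for each round.
Let $R_j$ be the set of indices $l$ such that some mini-batch of some client $i$ in $I_j$ has $\xi_l<p_i^j$.
The events $l\in R_j$ are independent over $l$, and each has probability at most
\[
\sum_in_i(I_j)p_i^j\le2\epsilon_0^2/\epsilon^2<1/16 .
\]
By Hoeffding's inequality, $|R_j|\le k/8$ except with probability $e^{-k/128}$.
Let $\mathcal H_j$ be generated by the algorithm's random seed, all mini-batches, the signs of the layers before $j$, and the signs $s_{jl}$ with $l\in R_j$.
These $\sigma$-fields increase with $j$.

Call a query in $I_j$ \emph{regular} if $m_{j'}\le1/4$ for all $j'\ge j$.
At a regular query we have $\iota\le j$, and $\chi_{j'}$ and its gradient vanish for $j'\ge j$.
The signs of the layers from $j$ on then enter $\nabla f_i$ only through $-z_i^j\sum_l\nabla\psi_{jl}$.
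If $\iota<j$, this term is zero.
If $\iota=j$, Eq.~\eqref{eq:oracle} cancels its summands with $l\notin R_j$.

Define a surrogate answer in $I_j$ by the same formulas, with $\chi_{j'}$ replaced by the zero function for $j'\ge j$ and with $\iota$ computed from the layers before $j$.
It depends only on the query and $\mathcal H_j$, and it equals the true answer at regular queries.

\textit{Conclusion.}
Run the algorithm with surrogate answers, and count its output as a last query in $I_P$.
By induction, all queries in $I_j$ are $\mathcal H_j$-measurable.
Given $\mathcal H_j$, the remaining signs are independent and uniform.
For one query and one $j'\ge j$, Hoeffding's inequality shows that they contribute at most $1/8$ to $m_{j'}$, except with probability $e^{-k/128}$.
The known signs contribute at most $|R_j|/k$.

Choose $k$ so that $P(N\tb H+2)e^{-k/128}\le0.005$.
With probability at least $0.995$, all surrogate queries are regular.
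On this event the true and surrogate executions coincide, and the output has $m_P\le1/4$.
Lemma~\ref{lem:hard} then gives $\|\nabla F(\hat w)\|\ge\epsilon/315$.
Since $0.995/315^2>10^{-5}$, the claim holds on average over $s$, and hence for some fixed $s$.
\end{IEEEproof}

\subsection{Minimax Rate}
Let $\mathcal R_B$ be the infimum over algorithms of the largest value of $\E\|\nabla F(\hat w)\|^2$ over problems, in any dimension, that satisfy Assumptions~\ref{as:1}--\ref{as:3} and Eq.~\eqref{eq:B}.
Let $c_B>0$ be the minimum of $B$ over Euclidean unit vectors in $\cZ$ orthogonal to $\ker B$, with $c_B=\infty$ if $B=0$.

\begin{corollary}\label{cor:minimax}
Fix any schedule and any seminorm $B$.
\begin{enumerate}
\item If $G\ge2\sigma+\sqrt{L\Delta}$ and $\epsilon_B^2\le\min\{L\Delta,\sigma^2/(N\tb)\}$, then
\[
10^{-5}\epsilon_B^2\le\mathcal R_B\le3\epsilon_B^2 .
\]
\item If $\Lambda=1$ and $\epsilon_B^2<L\Delta/T_0$, the error of AuditSFL is at most $1210\,\epsilon_B^2$ on each of these problems.
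\item If $\Lambda=N$ and $\epsilon_B^2<\min\{L\Delta/T_0,\,c_B^2/(N\tb)\}$, it is at most $4840\,\epsilon_B^2$. Here $T_0$ is polynomial in $N$ and $\tb$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
1) The lower bound is Theorem~\ref{thm:lower} with $\epsilon\uparrow\epsilon_B$.
For $\epsilon>\epsilon_B$, an algorithm that knows $B$ and the schedule can set $\eta=0$ and take one step with $d=g^I(u+v)$ in each of $\cC_B(\epsilon)$ resolving windows, using a witness $v$.
Each direction has mean-square error at most $2\epsilon^2$.
By Eq.~\eqref{eq:descent}, a random anchor has error at most $2L\Delta/\cC_B(\epsilon)+2\epsilon^2\le3\epsilon^2$.

2) Apply Theorem~\ref{thm:upper} with $\epsilon\downarrow\epsilon_B$.

3) Let $\epsilon^2\le c_B^2/(N\tb)$, and let $v$ be a witness for a $(B,\epsilon)$-resolving window $I$.
Write $v=v_0+v_1$ with $v_0\in\ker B$ and $v_1\perp\ker B$.
Then $\|v_1\|_2\le\epsilon/c_B$, and Lemma~\ref{lem:window} gives
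\[
\sigma\|v_1\|_I\le\sigma\|v_1\|_2/\sqrt{|I|}\le\sqrt{N\tb}\,\epsilon^2/c_B\le\epsilon .
\]
So $v_0$ shows that $I$ is $(NB,2\epsilon)$-resolving, and $\cC_{NB}(2\epsilon)\ge\cC_B(\epsilon)$.
Apply Theorem~\ref{thm:upper} at $2\epsilon$ and let $\epsilon\downarrow\epsilon_B$.
\end{IEEEproof}

The next bound has the bias-plus-noise form of~\cite[Theorem~1]{coasfl}, but holds for all weight sequences at once.

\begin{corollary}\label{cor:oracle}
Let $a^1,\dots,a^H\in u+\cZ$ be arbitrary, and put
\[
\bar B^2=\frac1H\sum_hB(a^h-u)^2,\qquad
\bar\nu=\frac1H\sum_{h,i}\frac{(a_i^h)^2}{\tau_i^h}.
\]
If $H\ge\sigma^2\bar\nu/(2L\Delta)$, then
\begin{equation}\label{eq:oracleineq}
\epsilon_B^2\le4\bar B^2+6\sqrt{\frac{L\Delta\sigma^2\bar\nu}H}+\frac{8L\Delta}H .
\end{equation}
\end{corollary}

\begin{IEEEproof}
Let $b=\lceil\sqrt{H\sigma^2\bar\nu/(2L\Delta)}\rceil\le H$, and take $\lfloor H/b\rfloor\ge H/(2b)$ disjoint windows of length $b$.
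On a window $I$ use $a^I=\frac1b\sum_{h\in I}a^h$.
Convexity and the Cauchy--Schwarz inequality give
\[
\begin{aligned}
B(a^I-u)^2&\le\frac1b\sum_{h\in I}B(a^h-u)^2,\\
\|a^I\|_I^2&\le\frac1{b^2}\sum_{h\in I}\sum_i\frac{(a_i^h)^2}{\tau_i^h}.
\end{aligned}
\]
The average of $B(a^I-u)^2+\sigma^2\|a^I\|_I^2$ over the windows is thus at most $2(\bar B^2+\sigma^2\bar\nu/b)$.
Let $\epsilon^2$ be the right side of Eq.~\eqref{eq:oracleineq}.
It is at least twice this bound, so at least half of the windows are resolving.
It is also at least $8bL\Delta/H$.
Therefore $\cC_B(\epsilon)\ge H/(4b)\ge2L\Delta/\epsilon^2$.
\end{IEEEproof}

Taking $a^h=u$ gives $\bar B=0$ and $\bar\nu\le1/N$.
Since $T_0$ is polylogarithmic in $H$, the conditions on $\epsilon_B$ in Corollary~\ref{cor:minimax} hold for all large $H$.
In its first two parts, the threshold is uniform over all seminorms and all schedules with the given $\tb$.

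\section{Evaluation}\label{sec:eval}
This section compares guarantees analytically. We report no experiments.

\subsection{Comparison with Existing Bounds}
Theorem~1 of~\cite{coasfl} weights the bottom and top gradients by effective step counts $\gamma^h\le R^h$.
When these are constant over rounds, the bound that it gives on $\|\nabla F\|^2$ is at least
\[
\frac{2\Delta}{\eta\gamma H}+L\eta\gamma\sigma^2\ge\sqrt{\frac{8L\Delta\sigma^2}H}
\]
before its bias terms are added.
The choice $a^h=u$ in Eq.~\eqref{eq:oracleineq} already removes the bias and gains a factor of order $\sqrt N$.
That much is also achieved by Malenia SGD and Ringleader ASGD.
Their guarantees count only the windows with witness $v=0$.
These windows are resolving for every $B$, so for large $H$ our guarantee is never worse than theirs, up to a constant.

\subsection{Effect of Label Skew}
Consider Eq.~\eqref{eq:skew}.
Let $\Phi_0=\frac1N\sum_iV_i$ and $\Sigma_h=\sum_i\tau_i^hV_iV_i^\top$, and let $\Sigma_h^+$ be the pseudoinverse.
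The weights $a_i^h=\tau_i^hV_i^\top\Sigma_h^+\Phi_0$ satisfy $\sum_ia_i^hV_i=\Phi_0$, and hence sum to one.
They give
\[
B(a^h-u)=\varsigma\|a^h-u\|_1,\qquad
\bar\nu=\frac1H\sum_h\Phi_0^\top\Sigma_h^+\Phi_0 .
\]
The label term, which~\cite{coasfl} bounds by a KL divergence, is absent.
The noise now depends on how well each round covers the labels.
AuditSFL competes with these weights without being told the label distributions.

\subsection{Effect of Moving Stragglers}
Take $M$ classes with linearly independent gradient fields and $N=2M$ clients.
Each class is held by two clients, which hold no other class and have the same loss.
Divide training into $2^M$ phases of equal length.
In each phase, one client of each pair completes $2^M$ mini-batches per round and the other completes one.
Each of the $2^M$ choices of fast clients occurs once.

Weight $1/M$ on each currently fast client gives $\bar B=0$ and $\bar\nu=1/(M2^M)$.
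Conversely, Eq.~\eqref{eq:cs} shows that a resolving window contains at least $\sigma^2/\epsilon^2$ mini-batches.
For large $H$, the error $\epsilon_B^2$ is therefore of order $\sqrt{L\Delta\sigma^2/(M2^MH)}$, which is the rate for identical data.

Now fix one unbiased weight vector $a$ for the whole of training.
It puts weight at least $1/(2M)$ on some client of each pair, and these $M$ clients are all fast in only one phase.
Consider disjoint windows with $\sigma\|a\|_I\le\epsilon$.
At most $2MH\epsilon^2/\sigma^2$ of them lie in that phase, and fewer than $2^M$ cross a phase boundary.
Each of the others has at least $\sigma^2/(4M^2\epsilon^2)$ rounds.
Their total number is at most $2^M+6M^2H\epsilon^2/\sigma^2$.
For large $H$, this reaches $2L\Delta/\epsilon^2$ only if $\epsilon^2\ge\sqrt{L\Delta\sigma^2/(6M^2H)}$.

Table~\ref{tab:cmp} collects these rates.
The gain over every fixed unbiased weight vector is of order at least $\sqrt{2^M/M}$, close to the square root of the speed ratio.

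\begin{table}[t]
\centering
\caption{Order of the guarantee with moving stragglers, in units of $\sqrt{L\Delta\sigma^2/H}$, for large $H$}
\label{tab:cmp}
\begin{tabular}{lc}
\toprule
Method & Guarantee\\
\midrule
CoASFL~\cite{coasfl} & at least $1$\\
Malenia, Ringleader~\cite{malenia,dynamics,ringleader} & $M^{-1/2}$\\
Best fixed unbiased weights & at least $M^{-1}$\\
AuditSFL (Theorem~\ref{thm:upper}) & $(M2^M)^{-1/2}$\\
Lower bound (Theorem~\ref{thm:lower}) & $(M2^M)^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}
Han \textit{et al.}~\cite{han} analyze SFL on heterogeneous data under full and partial participation.
GAS~\cite{gas} generates activations to offset unequal arrivals, and CoASFL~\cite{coasfl} combines label-aware merging with corrected aggregation weights.
In federated learning, FedNova~\cite{fednova} removes the bias of unequal local work by normalization.
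Rescaled ASGD~\cite{rescaled} obtains the leading term of Malenia SGD through worker-specific step sizes.

The closest work on schedules is Tyurin's~\cite{dynamics}, from which we take the idea of cutting time into successive windows that each support one step.
It treats identical and arbitrary losses.
To our knowledge, its lower bounds concern zero-respecting algorithms and, for arbitrary losses, lose a logarithmic factor.
For convex problems, Tyurin~\cite{gap} shows that gradient and Hessian similarity do not close the gap at high accuracy, while strong interpolation with a local Polyak--{\L}ojasiewicz condition does.
The proof of Corollary~\ref{cor:minimax} gives a nonconvex counterpart for gradient similarity: at high accuracy only the kernel of $B$ matters.

Choosing weights to balance bias and variance is also an established idea.
FedPALS~\cite{fedpals} does so from known label distributions.
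Even \textit{et al.}~\cite{even} obtain optimal sample complexities for personalized learning from known pairwise discrepancies, and Philippenko \textit{et al.}~\cite{philippenko} adapt such weights during training.
Kuruzov \textit{et al.}~\cite{kuruzov} study weights that cancel client biases.
Our results differ in that the optimal weights follow an arbitrary schedule, and the two bounds match for each schedule and seminorm.

Several of our tools are borrowed.
Lemma~\ref{lem:dual} is a form of the duality between linear estimators and hardest one-dimensional subproblems~\cite{donoho}.
The trusted set uses optimism and a count of surprises, as in~\cite{eluder}, with a volume argument in the style of cutting-plane methods.
Random audits follow label-efficient prediction~\cite{label}, and the audit estimate is a median of means~\cite{hsu}.
Gated chains are due to Carmon \textit{et al.}~\cite{carmon}.
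Bernoulli masking and localization at the front of the chain are due to Arjevani \textit{et al.}~\cite{arjevani}.
We adapt these with wide layers of hidden signs, which keep the chain aligned with the schedule at no logarithmic cost.

\section{Conclusion}\label{sec:concl}
We showed that the number of resolving windows determines the minimax error of nonconvex asynchronous SFL for every schedule and every seminorm bound on heterogeneity.
AuditSFL attains this error for large $H$ without knowing either in advance.

The results have three limits.
First, the overhead $T_0$ is far too large for present edge systems, it is exponential in $N$ when $\Lambda=1$, and we do not know its optimal size.
Second, as in~\cite{malenia}, the lower bound constrains only the smoothness constant of $F$. We do not claim optimality in the smaller class where every client shares that constant.
Third, the lower bound concerns stochastic gradients, and does not cover algorithms that extract further information from labels or activations.

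\end{document}
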